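# THE COST OF UNKNOWN COVARIANCE IN REACT TREND ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trend $\mu$ is estimated under Mahalanobis loss from $n$ independent $N_p(\mu,\Sigma)$ vectors, with $\Sigma$ unknown and unrestricted. Let $r$ bound the signal-to-noise ratio, and let $\Sigma^{-1/2}\mu$ be spanned by the leading fraction $b$ of a given basis. Beran showed that his REACT estimator attains the minimax risk $rb/(r+b)$ of the known-covariance problem when $p\to\infty$ and $p^2/n\to0$. We treat $p/n\to\gamma$. For $b\gamma\le1$, the minimax risk is asymptotically at least

$$\frac{rb}{r+b}+\frac{r^2}{r+b}\cdot\frac{(1-b)\gamma}{1+(1+r-b)\gamma}.$$

This bound is exact when $20\gamma\le\min\{r/(r+b),(1+r)^{-2/3}\}$. Under strict inequality it is attained without knowledge of $r$ or $b$. It is also exact for every $\gamma<1$ when the fraction tends to zero, but it is not exact for all parameter values. Finally, REACT attains its oracle risk uniformly in $\Sigma$ whenever $p/n\to0$, and no estimator does so otherwise.

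## 1. INTRODUCTION

Shrinkage in a well-chosen basis can reduce the risk of a sample mean vector substantially. In correlated noise the data must first be whitened, and the whitening matrix must be estimated. This paper studies how much of the reduction survives when sample size is only proportional to dimension.

Let $x_1,\dots,x_n$ be independent $N_p(\mu,\Sigma)$ vectors, with sample mean $\bar x$ and unbiased sample covariance matrix $\hat\Sigma$. The risk $R_{n,p}(\hat\mu,\mu,\Sigma)$ is the expectation of the loss

$$L_{n,p}(\hat\mu,\mu,\Sigma)=(n/p)(\hat\mu-\mu)'\Sigma^{-1}(\hat\mu-\mu).\tag{1}$$

Fix an orthogonal matrix $U$ and put $\xi=n^{1/2}U'\Sigma^{-1/2}\mu$, using the symmetric square root. Write ave for the average over $p$ coordinates. For $r>0$ and $1\le k\le p$, define

$$\begin{aligned}\Theta(r,k)&=\{(\mu,\Sigma):\Sigma>0,\ \operatorname{ave}(\xi^2)\le r,\ \xi_i=0\text{ for }i>k\},\\ \mathcal M_{n,p}(r,k)&=\inf_{\hat\mu}\sup_{\Theta(r,k)}R_{n,p}(\hat\mu,\mu,\Sigma).\end{aligned}\tag{2}$$

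The basis $U$ is economical when $k/p$ is small.

Let $\mathcal F_M$ be the set of nonincreasing vectors in $[0,1]^p$. With coordinatewise operations, let

$$\rho(f,\xi^2)=\operatorname{ave}[f^2+(1-f)^2\xi^2],\qquad \tau_M(\xi^2)=\min_{f\in\mathcal F_M}\rho(f,\xi^2).\tag{3}$$

The REACT estimator of Beran [2] is $\hat\mu_M=n^{-1/2}\hat\Sigma^{1/2}U\operatorname{diag}(\hat f_M)\hat z$. Here $\hat z=n^{1/2}U'\hat\Sigma^{-1/2}\bar x$, and $\hat f_M$ minimizes $\hat\rho(f)=\rho(f,\hat z^2-1)$ over $\mathcal F_M$. Building on Beran and Dümbgen [3], he proved that its risk approaches $\tau_M(\xi^2)$, uniformly over $\operatorname{ave}(\xi^2)\le r$. Its maximum risk therefore tends to Pinsker's bound $rb/(r+b)$ when $k/p\to b$ (see [12]). For unrestricted $\Sigma$, these results assume $p^2/n\to0$.

Suppose instead that $p/n\to\gamma$. Define

$$\nu(r,b,\gamma)=\frac{rb}{r+b}+\frac{r^2}{r+b}\cdot\frac{(1-b)\gamma}{1+(1+r-b)\gamma}\qquad(b\gamma\le1),\tag{4}$$

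and extend $\nu$ continuously by the value $r/(1+r)$ for $b\gamma\ge1$. Put

$$\gamma_0(r,b)=\frac1{20}\min\Big\{\frac r{r+b},\,(1+r)^{-2/3}\Big\}.\tag{5}$$

We prove that $\nu$ is always an asymptotic lower bound for $\mathcal M_{n,p}(r,k)$. It is the limit if $\gamma\le\gamma_0(r,b)$, if $b=0$ and $\gamma<1$, or if $b\gamma\ge1$. A single estimator attains it whenever $\gamma<\gamma_0(r,b)$. We also show that $p/n\to0$ is the exact condition for Beran's conclusions to hold uniformly in $\Sigma$.

Later work has addressed neighboring questions. Ma, Foster and Stine [10] give finite-sample oracle inequalities for monotone shrinkage in white noise. With unknown $\Sigma$, Chételat and Wells [5] dominate the sample mean when $p>n$. Bodnar, Okhrin and Parolya [4] optimize linear shrinkage toward a fixed target when $p/n$ converges. In (2), by contrast, the subspace containing $\mu$ itself depends on $\Sigma$. Koltchinskii [8] estimates smooth functions of $\Sigma$ efficiently by bias reduction when $p\le n^a$ with $a<1$. Our upper bound also rests on removing bias. We know of no earlier determination of the minimax risk (2) for $\gamma>0$ and $b<1$.

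Section 2 derives the constant (4) in an example. Section 3 constructs the estimators and states the theorems. The proofs are in Section 4.

## 2. A TWO-BLOCK EXAMPLE

Take $U=I$, and suppose that the first $k$ coordinates vary on a much larger scale than the others. The proof of Lemma 3 shows how such a separation of scales makes the symmetric square root act as a triangular one. This suggests the model

$$n^{1/2}\bar x=(y_1,y_2)=(z_1,\ z_2+Bz_1),$$

where $z_1\sim N_k(\xi_{(1)},I)$ and $z_2\sim N_{p-k}(0,I)$ are independent and $B$ is unknown. The loss of an estimate $(a_1,a_2)$ of $n^{1/2}\mu$ is $p^{-1}(|a_1-\xi_{(1)}|^2+|a_2-Ba_1|^2)$.

Let $\hat B$ be the regression coefficient computed from $\hat\Sigma$. For scalars $f$ and $\alpha$, take $a_1=fy_1$ and $a_2=(f-\alpha)y_2+\alpha\hat By_1$. Each row of $\hat B$ is unbiased with covariance matrix $I/(n-k-2)$. Thus, if $|\xi_{(1)}|^2=rp$ and $b\gamma<1$, the risk tends to

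$$(1-f)^2r+f^2b+(1-b)\Big[(f-\alpha)^2+\alpha^2\frac{(r+b)\gamma}{1-b\gamma}\Big].\tag{6}$$

This quadratic is minimized at

$$f=\frac{r(1+r\gamma)}{(r+b)[1+(1+r-b)\gamma]},\qquad \alpha=f\,\frac{1-b\gamma}{1+r\gamma},\tag{7}$$

where it equals $r(1-f)=\nu(r,b,\gamma)$.

The second term of (4) matters even for small $\gamma$. For $r=1$, $b=.02$ and $\gamma=.03<\gamma_0(r,b)$, Pinsker's bound is $.020$ while $\nu=.047$. Not knowing $\Sigma$ then more than doubles the minimax risk, although there are over thirty observations per coordinate.

The example does not prove this. We must show that no other estimator does better, and that no other covariance matrix is harder.

## 3. ASYMPTOTICALLY MINIMAX ESTIMATORS

Subsection 3.1 treats known $r$ and $k$, and Subsection 3.2 treats adaptation. In Theorems 1 to 3, $r>0$ is fixed, $1\le k\le p$, and

$$p\to\infty,\qquad k/p\to b\in[0,1],\qquad p/n\to\gamma\in[0,\infty).$$

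**3.1. Minimax Estimation.** Let $\Pi$ be the orthogonal projection onto the span of the first $k$ columns of $U$. Define $G(\Sigma)$ by keeping the eigenvectors of $\Sigma$ and replacing each eigenvalue $t$ with

$$p^{-1}\operatorname{tr}\big[(I-\Pi)\Sigma^{1/2}(\Sigma^{1/2}+t^{1/2}I)^{-1}\big].\tag{8}$$

This is a smoothed fraction of the directions that carry no signal and have variance above $t$. Let $f$ and $\alpha$ be given by (7), with $k/p$ and $p/n$ in place of $b$ and $\gamma$. For $\eta\in[0,1]$, put

$$H(\Sigma)=(f-\alpha)I+\alpha\,\Sigma^{1/2}[I-\eta G(\Sigma)]\,\Pi\,\Sigma^{-1/2}.\tag{9}$$

Section 4 shows that, for $n\ge p+13$, there is an essentially unique unbiased estimator $\hat H$ of $H(\Sigma)$ based on $\hat\Sigma$. Define

$$\hat\mu(r,k,\eta)=\hat H\bar x .$$

The term $\eta G$ has no effect in the example of Section 2. For other covariance matrices it shrinks the signal directions of small variance slightly more. The estimator is defined through unbiasedness, and we do not address its computation.

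**Theorem 1.** *(a) If $\gamma\le\gamma_0(r,b)$ and $\eta=6(1+r)(p/n)^2$, then*

$$\limsup\ \sup_{\Theta(r,k)}R_{n,p}(\hat\mu(r,k,\eta),\mu,\Sigma)\le\nu(r,b,\gamma).$$

*(b) If $\gamma<1$, then*

$$\limsup\ \sup_{\Theta(r,k)}R_{n,p}(\hat\mu(r,k,0),\mu,\Sigma)\le\nu(r,b,\gamma)+\frac{4(1+r)\,b\gamma^2}{(1+r\gamma)^2(1-\gamma)^2}.\tag{10}$$

**Theorem 2.** *(a) For all $r$, $b$ and $\gamma$,*

$$\liminf\mathcal M_{n,p}(r,k)\ge\nu(r,b,\gamma).\tag{11}$$

*(b) The minimax risk converges to $\nu(r,b,\gamma)$ in each of three cases: $\gamma\le\gamma_0(r,b)$; $b=0$ and $\gamma<1$; $b\gamma\ge1$.*

*(c) If $b>0$ and $(1-b)\gamma>1$, then also*

$$\liminf\mathcal M_{n,p}(r,k)\ge r\Big/\Big(1+\frac{r\gamma}2\log\frac{\gamma+1}{\gamma-1}\Big).\tag{12}$$

Part (c) shows that (b) needs some restriction. For $r=1$, $b=.1$ and $\gamma=2$, the bound (12) exceeds $.47$ while $\nu<.44$. The constant in (5) is not optimized. Outside the cases in (b), we do not determine the limit in general, although (10) and (11) bracket it for every $\gamma<1$.

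**3.2. Adaptation.** For $\gamma<\gamma_0(r,b)$, not knowing $r$ and $k$ costs nothing further.

**Theorem 3.** *There is an estimator $\hat\mu_A$, depending only on the data and $U$, such that whenever $\gamma<\gamma_0(r,b)$,*

$$\lim\ \sup_{\Theta(r,k)}R_{n,p}(\hat\mu_A,\mu,\Sigma)=\nu(r,b,\gamma).\tag{13}$$

At $\gamma=0$, the limit (13) is the one in Theorem 4 of [2]. In that case the original REACT estimator suffices.

**Theorem 4.** *Let $r>0$ and $p\to\infty$.*

*(a) If $p/n\to0$, then*

$$\sup_{\Sigma}\ \sup_{\operatorname{ave}(\xi^2)\le r}\mathrm E|T-\tau_M(\xi^2)|\to0\tag{14}$$

*for $T=L_{n,p}(\hat\mu_M,\mu,\Sigma)$ and for $T=\hat\rho(\hat f_M)$. If also $k/p\to b$, the maximum risk of $\hat\mu_M$ over $\Theta(r,k)$ tends to $rb/(r+b)$.*

*(b) If $p/n\not\to0$, then every sequence of estimators satisfies*

$$\limsup\ \sup_{\Sigma}\ \sup_{\operatorname{ave}(\xi^2)\le r}\big[R_{n,p}(\hat\mu,\mu,\Sigma)-\tau_M(\xi^2)\big]>0.\tag{15}$$

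## 4. PROOFS

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|$ for the operator norm, and $e_j$ for the coordinate vectors. Absolute constants are denoted by $C$. Put $m=n-1$, $A=\Sigma^{1/2}$ and $\Sigma_Z=A(I+Z)A$.

Let $\Xi$ be a centered complex symmetric Gaussian $p\times p$ matrix with

$$\mathrm E\,\Xi_{ij}\Xi_{i'j'}=0,\qquad \mathrm E\,\Xi_{ij}\bar\Xi_{i'j'}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}.$$

The upper bounds use the following case of the results of Faraut and Korányi [6].

**Theorem 5.** *The polynomials on complex symmetric $p\times p$ matrices are the direct sum of spaces $\mathcal P_\lambda$, indexed by partitions with at most $p$ parts. The space $\mathcal P_\lambda$ is homogeneous of degree $|\lambda|$, and these spaces are orthogonal in $L^2(\Xi)$.*

*For $m\ge p+1$, the Hilbert space $\mathcal H_m$ of holomorphic functions on $\{\|Z\|<1\}$ with reproducing kernel $\det(I-Z\bar Y)^{-m/2}$ is their orthogonal sum, and*

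$$\|F\|_m^2=\mathrm E|F(\Xi)|^2\Big/\prod_{(i,j)\in\lambda}[m+2(j-1)-(i-1)]\qquad(F\in\mathcal P_\lambda).\tag{16}$$

*For $m=p+1$, this is the $L^2$ norm of a probability measure on the symmetric unitary matrices.*

List the boxes of $\lambda$ row by row. For the $s$-th box, $2(j-1)-(i-1)$ lies between $-(s-1)$ and $2(s-1)$. Hence a homogeneous polynomial $F$ of degree $l$ satisfies

$$\|F\|_m^2\le\frac{\mathrm E|F(\Xi)|^2}{(m-l)^l}\quad(l<m),\qquad \|F\|_m^2\le\vartheta_l\sup_{\|Z\|\le1}|F(Z)|^2,\tag{17}$$

where

$$\vartheta_l=\prod_{s=0}^{l-1}\frac{p+1+2s}{m+2s}\le(1+2l/m)^{-(m-p-1)/2}.$$

These bounds extend to vector-valued $F$ by summing over components.

In standard Gaussian coordinates, $\mathrm E|F(\Xi)|^2$ is $l!$ times the squared norm of the symmetric coefficient tensor of $F$. Symmetrization is a contraction. So homogeneous $F_1,F_2$ of total degree $l$ satisfy

$$\mathrm E|F_1(\Xi)F_2(\Xi)|^2\le2^l\,\mathrm E|F_1(\Xi)|^2\,\mathrm E|F_2(\Xi)|^2.\tag{18}$$

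By the Minkowski and Cauchy–Schwarz inequalities, (18) also holds for matrix products.

The next lemma applies the Hilbert space method of Barankin [1] and Parzen [11].

**Lemma 1.** *Let $m\ge p+1$, and let $F$ be a real function on the positive definite matrices. Suppose that, for every $\Sigma$, we have $F(\Sigma_Z)=\sum_lF_l(Z)$ for real symmetric $Z$ with $\|Z\|<1$, where $F_l$ is homogeneous of degree $l$ and $\sum_l\|F_l\|_m^2<\infty$. Then $F$ has an essentially unique unbiased estimator based on $\hat\Sigma$. Its variance at $\Sigma$ is $\sum_{l\ge1}\|F_l\|_m^2$.*

*Proof.* Let $\Lambda_Z$ be the likelihood ratio of $\Sigma_Z$ to $\Sigma$ based on $\hat\Sigma$. A Gaussian integral gives $\mathrm E_\Sigma\Lambda_Z\Lambda_Y=\det(I-ZY)^{-m/2}$.

The kernel functions at real points span a dense subspace of $\mathcal H_m$, because a holomorphic function vanishing at all real points is zero. Sending the kernel function at $Y$ to $\Lambda_Y$ therefore defines an isometry from $\mathcal H_m$ into $L^2$. The image $\hat F$ of $\sum_lF_l$ satisfies $\mathrm E_\Sigma\hat F\Lambda_Y=F(\Sigma_Y)$. It has the stated variance and is unbiased on $\{\tilde\Sigma:0<\tilde\Sigma<2\Sigma\}$.

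Any two such sets have a nonempty open intersection. By completeness of the Wishart family, $\hat F$ is real, unique and independent of the chosen $\Sigma$, up to null sets. ∎

*Expansion of $H$.* Choose coordinates in which $\Sigma=\operatorname{diag}(t_i)$, and put $b_i=\Pi_{ii}$. Let $T_\kappa$ be the diagonal matrix with entries $T_\kappa(i)=t_i/(t_i+\kappa)$. Let $\langle\cdot\rangle_i$ denote expectation over $\kappa=t_iY$, where $Y$ has density $[\pi\sqrt y(1+y)]^{-1}$ on $(0,\infty)$. Define

$$w_{ij}=\langle T_\kappa(j)\rangle_i=\frac{\sqrt{t_j}}{\sqrt{t_i}+\sqrt{t_j}},\qquad G_i=\operatorname{ave}_j[(1-b_j)w_{ij}],\qquad\delta=\operatorname{ave}_i(b_iG_i).\tag{19}$$

Then $w_{ij}+w_{ji}=1$ and $G(\Sigma)=\operatorname{diag}(G_i)$. Write

$$M(Z)=A^{-1}H(\Sigma_Z)A=(f-\alpha)I+\alpha K(Z)\Pi J(Z),$$

where $K(Z)=A^{-1}\Sigma_Z^{1/2}[I-\eta G(\Sigma_Z)]$ and $J(Z)=\Sigma_Z^{-1/2}A$. We have

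$$t^{-1/2}=\frac1\pi\int_0^\infty\frac{d\kappa}{\sqrt\kappa\,(t+\kappa)},\qquad(\Sigma_Z+\kappa I)^{-1}A=(\Sigma+\kappa I)^{-1}A(I+ZT_\kappa)^{-1}.$$

These identities, and the transpose of the second, give

$$\begin{aligned}e_i'J(Z)&=\big\langle e_i'(I+ZT_\kappa)^{-1}\big\rangle_i,\\ K(Z)e_j&=\big\langle\chi(\kappa,Z)\,[I+(I-T_\kappa)Z(I+T_\kappa Z)^{-1}]\,e_j\big\rangle_j,\end{aligned}\tag{20}$$

where $\chi(\kappa,Z)=1-\eta p^{-1}\operatorname{tr}[(I-\Pi)\Sigma_Z(\Sigma_Z+\kappa I)^{-1}]$. Moreover,

$$\Sigma_Z(\Sigma_Z+\kappa I)^{-1}=I-(I-T_\kappa)^{1/2}(I+T_\kappa^{1/2}ZT_\kappa^{1/2})^{-1}(I-T_\kappa)^{1/2}.$$

The constant term $\chi_0(\kappa)$ of $\chi$ lies in $[0,1]$ and is nondecreasing in $\kappa$. The term of degree $s\ge1$ has the form $\chi_s=\pm\eta p^{-1}\operatorname{tr}(A_1Z\cdots A_sZ)$, with $\|A_i\|\le1$.

Call a matrix polynomial a *chain* of length $a$ if its entries are

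$$\sum_{i_1,\dots,i_{a-1}}g(i_0,\dots,i_a)Z_{i_0i_1}\cdots Z_{i_{a-1}i_a}$$

for a kernel $g$ with $|g|\le1$. A chain of length zero is a diagonal matrix. Define

$$\begin{aligned}\psi_a(i_0,\dots,i_a)&=\Big\langle\prod_{s=1}^aT_\kappa(i_s)\Big\rangle_{i_0},\qquad\qquad\phi_0(i)=1-\eta G_i,\\ \phi_a(i_0,\dots,i_a)&=\Big\langle\chi_0(\kappa)[1-T_\kappa(i_0)]\prod_{s=1}^{a-1}T_\kappa(i_s)\Big\rangle_{i_a}\quad(a\ge1).\end{aligned}\tag{21}$$

The degree-$a$ part $J_a$ of $J$ is the chain with kernel $(-1)^a\psi_a$. Replace $\chi$ by $\chi_0$ in (20), and call the resulting degree-$a$ part $K_a$. Its kernel is $\phi_0$ for $a=0$ and $(-1)^{a-1}\phi_a$ for $a\ge1$. Let $M_l$ be the degree-$l$ part of $M$, and put

$$P_l=\sum_{a=0}^lK_a\Pi J_{l-a}.$$

For $l\ge1$, the difference $M_l-\alpha P_l$ consists of the terms containing some $\chi_s$ with $s\ge1$.

Wick's formula writes $\mathrm E|P_l(\Xi)v|^2$ as a sum over $2^ll!$ pairings. A pairing matches each factor $\Xi$ with a factor $\bar\Xi$, with or without transposition. The identity pairing preserves order and transposes nothing. Denote its contribution by $p^lI_l(v)$.

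**Lemma 2.** *For $n\ge p+13$, both $H(\Sigma)$ and $F(\Sigma)=\Sigma^{-1/2}(I-\Pi)\Sigma^{-1/2}$ have unbiased estimators. Put $\hat M=A^{-1}\hat HA$. The following statements hold uniformly in $\Sigma$, $\Pi$ and unit vectors $v$.*

*(a) If $\gamma<1/4$, or if $\gamma<1$ and $\eta=0$, then*

$$\mathrm E|(\hat M-M_0)v|^2\le\alpha^2\sum_{l\ge1}\gamma^lI_l(v)+o(1),\qquad|I_l(v)|\le(l+1)^2.\tag{22}$$

*(b) If $\gamma<1/4$, then $\operatorname{Var}(v'A\hat FAv)\to0$.*

*Proof. High degrees.* Let $\|Z\|\le1$. By (20), each row of $J_a$ has norm at most one, and each column of the degree-$a$ part of $K$ has norm at most $a+1$. Thus $|M_lv|\le(l+1)^2p$ for $l\ge1$. The same bound holds for the degree-$l$ part of

$$v'AF(\Sigma_Z)Av=(Jv)'(I-\Pi)(Jv).$$

For $n\ge p+13$, the series $\sum_l(l+1)^4\vartheta_l$ converges, so Lemma 1 applies.

If $\gamma<1$, there is $c>0$ such that $\vartheta_l\le e^{-cl}$ for $l\le m$ and $\vartheta_l\le(1+2l/m)^{-cm}$ for all $l$. By (17), the degrees $l>\log^2p$ contribute $o(1)$ to both variances. From now on $1\le l\le\log^2p$, and we use the first bound in (17).

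*Counting pairings.* Consider the scalar product of two words of degree $l$, each of the form (chain)$\,\Pi\,$(chain)$\,v$. If $\Pi$ stands to the right of every $Z$, absorb it into $v$. Each word has $l-1$ inner slots between consecutive factors $Z$. The scalar product joins the left ends of the two words. A pairing links the indices into closed loops and one open path, which has $v$ at both ends.

Call an inner slot of the first word *tight* if it lies on a closed loop that meets neither the left ends nor another slot of that word. If $N$ slots are not tight, there are at most

$$1+(l-1-N)+N/2=l-N/2$$

closed loops. Across a tight slot, the partner and orientation of one factor determine those of the next. A pairing with $l-d$ loops has $N\le2d$. Hence there are at most $l^{2d}(2l)^{2d+1}\le(2l)^{4d+1}$ such pairings.

If $d=0$, every slot is tight and the left ends lie on a closed loop. Tightness leaves only the identity and the complete reversal. The reversal puts the left ends on the open path, so only the identity has $l$ loops.

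Now bound the kernels by one, and replace the entries of $\Pi$ and $v$ by their absolute values. There are at most two copies of $\Pi$, and $|\Pi|^2\le p$. Each closed loop therefore contributes at most $p$, as does the open path. For the identity pairing the open path contributes at most one. This proves the bound on $I_l$. For large $p$, it also bounds the expected scalar product by

$$p^l+\sum_{d\ge1}(2l)^{4d+1}p^{l-d+1}\le Cl^5p^l.\tag{23}$$

*Fixed degree.* We use the dyadic decomposition familiar from the Rademacher–Menshov inequality. Given $2p$ real numbers $x_i,y_j$, write their ranks with $\Lambda=\lceil\log_22p\rceil$ binary digits. Then $x_i<y_j$ exactly when, at one position, the preceding digits agree and the current digits are 0 and 1. Attach an independent random sign to each possible prefix. The indicator that two prefixes agree is the expected product of their signs. So $1\{x_i<y_j\}$ is $\Lambda$ times an average of products $g(i)g'(j)$ with $|g|,|g'|\le1$.

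Also $T_\kappa(i)=\mathrm P(t_iY'>\kappa)$, where $\mathrm P(Y'>y)=(1+y)^{-1}$. By (21), $K_a\Pi J_{l-a}$ is therefore $\Lambda^l$ times an average of products $A_0ZA_1\cdots ZA_l$ with $\|A_i\|\le1$.

For such products, a closed loop contributes at most $p$ and the open path at most one. Each pairing other than the identity thus contributes at most $\Lambda^{2l}p^{l-1}$. Consequently

$$p^{-l}\,\mathrm E|P_l(\Xi)v|^2=I_l(v)+o(1)$$

for fixed $l$. Bound (23) permits summation over $l$ by dominated convergence. This proves (a) for $\eta=0$.

*Terms containing $\chi_s$.* Apply the same count to two traces of length $s$, each of which has $s$ slots arranged in a cycle. There are at most $s-N/2$ loops. At most $(2s)^{4d+1}$ pairings have $s-d$ loops, where now $d\ge0$. Hence $\mathrm E|\chi_s(\kappa,\Xi)|^2\le Csp^{s-2}$.

Apply (18), (23) and Minkowski's inequality to each column in (20). The part of $K$ formed from $\chi_s$ and a chain of length $a$ then has expected squared norm at most $C2^ll^Cp^{s+a-1}$. A second application of (18) and (23) gives

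$$\mathrm E|(M_l-\alpha P_l)(\Xi)v|^2\le C4^ll^Cp^{l-1}.$$

After division by $(m-l)^l$, these terms sum to $O(1/p)$ when $\gamma<1/4$. This completes (a).

*Part (b).* By (18) and (23), the degree-$l$ part of $(Jv)'(I-\Pi)(Jv)$ has second moment at most $C2^ll^Cp^l$ at $Z=\Xi$. It is a sum of $l+1$ terms, each $\Lambda^l$ times an average of scalars $v'A_0Z\cdots ZA_lv$. In a pairing of two such scalars, every closed loop meets an inner slot of the first, so there are at most $l-1$ loops. The second moment is therefore $o(p^l)$ for fixed $l$, and dominated convergence gives (b). ∎

**Proof of Theorem 1.** Keep the coordinates in which $\Sigma$ is diagonal. In this proof write $\xi$ for $n^{1/2}A^{-1}\mu$, so that $\Pi\xi=\xi$. We identify $b$ with $k/p$ and $\gamma$ with $p/n$, which changes the final bounds by $o(1)$.

Since $\hat\Sigma$ and $\bar x$ are independent, Lemma 2 bounds the risk by

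$$p^{-1}|M_0\xi-\xi|^2+p^{-1}|M_0|^2+\alpha^2\sum_{l\ge1}\gamma^l\big[p^{-1}I_l(\xi)+V_l\big]+o(1),\tag{24}$$

where $V_l=\operatorname{ave}_jI_l(e_j)$. From $M_0=(f-\alpha)I+\alpha(I-\eta G)\Pi$ and $0\le G_j\le1$ we get

$$\begin{aligned}p^{-1}|M_0\xi-\xi|^2&\le(1-f)^2r+[2(1-f)\alpha\eta+\alpha^2\eta^2]\operatorname{ave}_j(\xi_j^2G_j),\\ p^{-1}|M_0|^2&\le f^2b+(f-\alpha)^2(1-b)-(2f\alpha\eta-\alpha^2\eta^2)\delta.\end{aligned}\tag{25}$$

*The identity pairing.* Let $i_0,\dots,i_l$ be independent and uniform on $\{1,\dots,p\}$. Given these, let $c_0,\dots,c_l$ be independent Bernoulli variables with means $b_{i_0},\dots,b_{i_l}$. Put

$$y_a=\phi_a(i_0,\dots,i_a)\,\psi_{l-a}(i_a,\dots,i_l),\qquad X_l=c_0y_0-\sum_{a=1}^lc_ay_a.$$

Let $q_a$ be the value of $y_a$ at $\eta=0$. Then

$$\begin{gathered}0\le q_a-y_a\le\eta G_{i_a},\qquad\sum_{a=1}^lq_a=q_0\le1,\\ q_a\le w_{i_0i_a}\quad(a\ge1),\qquad q_a\le w_{i_ai_s}\quad(a,s\ge1,\ a\ne s).\end{gathered}\tag{26}$$

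The inequalities follow by dropping factors in (21). For the equality, note that $KJ=I$ when $\eta=0$. Use this in dimension $l+1$ with eigenvalues $t_{i_0},\dots,t_{i_l}$, and take the coefficient of $Z_{01}Z_{12}\cdots Z_{l-1,l}$ in entry $(0,l)$.

Let $\Phi_a(i)$ be the mean of $\phi_a^2$ given that its last index is $i$. Let $\Psi_a(i,j)$ be the mean of $\psi_a^2$ given that its first and last indices are $i$ and $j$.

In the identity pairing of terms $a\ne a'$ of $P_l$, a copy of $\Pi$ not absorbed into $v$ contributes only its diagonal. This agrees with the corresponding term of $\mathrm EX_l^2$. For $a=a'<l$ and last index $j$, the pairing gives

$$p^{-1}\sum_{i,i'}\Pi_{ii'}^2\Phi_a(i)\Psi_{l-a}(i',j),$$

whereas $\mathrm EX_l^2$ contains $\operatorname{ave}_i[b_i\Phi_a(i)\Psi_{l-a}(i,j)]$. Since $\sum_{i'}\Pi_{ii'}^2=b_i$, the difference is

$$\Delta_a(j)=p^{-1}\sum_{t_i>t_{i'}}\Pi_{ii'}^2\,[\Phi_a(i)-\Phi_a(i')]\,[\Psi_{l-a}(i',j)-\Psi_{l-a}(i,j)].$$

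A copy of $\Pi$ in position $a=l$ has no effect when $v=\xi$. After summation over $v=e_1,\dots,e_p$, one or two such copies contribute the factor $b_{i_l}$. Therefore $I_l(\xi)=\sum_j\xi_j^2S_l(j)$, where

$$S_l(j)=\mathrm E_jX_l^2+\sum_{a<l}\Delta_a(j),\qquad V_l=\mathrm EX_l^2+\sum_{a<l}\operatorname{ave}_j\Delta_a(j).\tag{27}$$

Here $\mathrm E_j$ is expectation with $i_l=j$ and $c_l=1$ held fixed.

*Bounding $\Delta_a$.* Let $t_i>t_{i'}$. The last bracket in $\Delta_a(j)$ lies in $[0,1]$. Couple the two expectations defining $\phi_a$ through the same $Y$. The factors $T_\kappa$ decrease in $\kappa$, while $\chi_0$ and $1-T_\kappa$ do not. Thus, for $a\ge1$,

$$\phi_a(i_0,\dots,i)-\phi_a(i_0,\dots,i')\le\eta(G_{i'}-G_i)+(w_{i'i_0}-w_{ii_0}).$$

Both terms on the right are nonnegative. For $a=0$ the second is absent.

Put $G_i^*=\operatorname{ave}_s(b_sw_{si})$, so that $\operatorname{ave}_i[(1-b_i)G_i^*]=\delta$. Splitting the average with weights $1-b_s$ and $b_s$ gives $\operatorname{ave}_s(w_{i's}-w_{is})\le G_{i'}+G_i^*$. Hence

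$$\Phi_a(i)-\Phi_a(i')\le2\eta G_{i'}+2(G_{i'}+G_i^*)1\{a\ge1\}.$$

Because $\sum_{i'\ne i}\Pi_{ii'}^2=b_i(1-b_i)$, it follows that

$$\Delta_0(j)\le2\eta\delta,\qquad\Delta_a(j)\le(4+2\eta)\delta\quad(a\ge1).\tag{28}$$

*Bounding $X_l$.* By (26), $|X_l|\le1$, and $X_l$ differs from $\sum_{a\ge1}(c_0-c_a)q_a$ by at most $\eta\sum_ac_aG_{i_a}$. Treating $c_0=1$ and $c_0=0$ separately, we obtain

$$X_l^2\le(1-c_0)c_1\cdots c_l+\sum_{s=1}^l\ \sum_{0\le a\le l,\ a\ne s}c_a(1-c_s)w_{i_ai_s}+\eta\sum_{a=0}^lc_aG_{i_a}.\tag{29}$$

Every term in the last two sums has mean $\delta$. Under $\mathrm E_j$, terms with $s=l$ vanish and terms with $a=l$ have mean $G_j$. Put $C_l=l^2+4l-4+\eta(3l+1)$. For $l\ge2$, (27)–(29) yield

$$S_l(j)\le(1-b)b^{l-1}+(l-1+\eta)G_j+C_l\delta,\qquad V_l\le(1-b)b^l+C_l\delta.\tag{30}$$

For $l=1$ we have $q_0=q_1=w_{i_0i_1}$. Under $\mathrm E_j$, $X_1^2\le1-w_{ji_0}$ if $c_0=0$, and $X_1^2\le\eta^2(G_{i_0}+G_j)$ if $c_0=1$. By symmetry, $\mathrm E[|c_0-c_1|w_{i_0i_1}]=b(1-b)$. Thus

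$$S_1(j)\le1-b-(1-\eta^2)G_j+(2\eta+\eta^2)\delta,\qquad V_1\le b(1-b)+4\eta\delta.\tag{31}$$

*Part (a).* Insert (25), (30) and (31) in (24). The terms free of $G_j$ and $\delta$ sum to at most (6), which equals $\nu$. Using $f/\alpha\ge1+r\gamma$, we find that the risk is at most

$$\nu(r,b,\gamma)+\alpha^2\big[D_1\operatorname{ave}_j(\xi_j^2G_j)+D_2\delta\big]+o(1),$$

where

$$\begin{aligned}D_1&=2\eta\frac{1-f}\alpha+\eta^2(1+\gamma)-\gamma+\sum_{l\ge2}(l-1+\eta)\gamma^l,\\ D_2&=-\eta[2-\eta(1+r\gamma)-4\gamma]+(1+r)\sum_{l\ge2}C_l\gamma^l.\end{aligned}$$

It remains to check that $D_1,D_2\le0$. The assumption $\gamma\le\gamma_0$ implies

$$\gamma\le\tfrac1{20},\qquad(1+r)\gamma b/r\le\tfrac1{20},\qquad(1+r)\gamma^2\le\tfrac1{400},\qquad(1+r)^2\gamma^3\le\tfrac1{8000}.$$

For $\eta=6(1+r)\gamma^2$, it follows that $\eta(1+r\gamma)\le.02$ and $\eta^2(1+\gamma)\le.01\gamma$. From (7),

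$$\frac{1-f}\alpha=\frac br+\frac{(1+b/r)\gamma}{1-b\gamma},\qquad\text{so}\qquad2\eta\frac{1-f}\alpha\le12\gamma\Big(\frac1{20}+\frac1{190}\Big)\le.67\gamma.$$

The series in $D_1$ is at most $.06\gamma$, so $D_1\le0$. Finally $\sum_{l\ge2}C_l\gamma^l\le10\gamma^2$, so $D_2\le(10-6\times1.78)(1+r)\gamma^2\le0$.

*Part (b).* Let $\eta=0$. With $\kappa,\kappa'$ independent copies of $t_jY$,

$$\Phi_l(j)=\mathrm E\big\{\operatorname{ave}[(1-T_\kappa)(1-T_{\kappa'})]\,[\operatorname{ave}(T_\kappa T_{\kappa'})]^{l-1}\big\}.$$

The first factor is at most $1-\operatorname{ave}(T_\kappa T_{\kappa'})$. Hence $\sum_{l\ge1}\Phi_l(j)\le1$.

Also $\Delta_0=0$ and $\Delta_a\le b$. If $c_0=\dots=c_{l-1}=0$, then $X_l=-c_l\phi_l$. By (27),

$$S_l(j)\le\Phi_l(j)+(2l-1)b,\qquad V_l\le2lb.$$

For $l=1$ we have the sharper bounds $S_1(j)\le\min\{1-b,\Phi_1(j)\}$ and $V_1\le b(1-b)$. In particular,

$$\gamma S_1(j)+\sum_{l\ge2}\gamma^l\Phi_l(j)\le\gamma S_1(j)+\gamma^2[1-S_1(j)]\le\gamma(1-b)+\gamma^2b.$$

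The series in (24) is therefore at most $\gamma(1-b)(r+b)+2(1+r)b\sum_{l\ge2}l\gamma^l$. Compare this with (6), and use $\sum_{l\ge2}l\gamma^l\le2\gamma^2/(1-\gamma)^2$ and $\alpha\le(1+r\gamma)^{-1}$. The result is (10). ∎

The lower bounds combine Pinsker's Gaussian priors [12] with a diffuse prior on triangular matrices. The use of triangular matrices in minimax problems goes back to James and Stein [7]. Auxiliary symbols from the preceding proofs are now reassigned.

Fix $q\le n$ with $q<p$. Let $s_1,\dots,s_p\ge0$ be uniformly bounded, with at most $k$ of them nonzero. Draw independent $\xi_i\sim N(0,s_i)$. Put $\iota=n^{-1/2}(1,\dots,1)'$, and let $Y$ be $\xi\iota'$ plus a $p\times n$ matrix of independent standard normal variables.

Apply the Gram–Schmidt procedure to the first $q$ rows of $Y$, obtaining orthonormal vectors $o_i$ and residual lengths $\ell_i$. For $c\in R^q$, define

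$$\iota_i=\iota'o_i,\qquad h_i=\sum_{j\le i\wedge q}\iota_j^2,\qquad u_i=1-\sum_{j\le i\wedge q}c_j\iota_j,\qquad\sigma_i^2=\frac{s_i}{1+s_i(1-h_{i-1})},$$

$$Q(c)=\sum_{i\le q}\big[\ell_i^2(c_i-\sigma_i^2\iota_iu_{i-1})^2+(p-i)c_i^2\big]+\sum_{i\le p}\sigma_i^2u_{i-1}^2.\tag{32}$$

**Lemma 3.** *If $\lim\operatorname{ave}(s)<r$ and $p^{-1}\min Q\to Q_\infty$ in probability, then $\liminf\mathcal M_{n,p}(r,k)\ge Q_\infty$.*

*Proof.* By orthogonal invariance, we may assume that the $k$ permitted directions are coordinate axes, including those with $s_i>0$. Let $\Omega=\{\operatorname{ave}(\xi^2)\le r\}$. Then $\mathrm P(\Omega)\to1$.

*Reduction to a triangular model.* Let $B$ be strictly lower triangular. Put $T=(I-B)^{-1}$ and $D=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^p)$. The symmetric root of $\Sigma=DTT'D$ is $DTO_\epsilon$, with $O_\epsilon$ orthogonal.

Symmetry gives $(TO_\epsilon)_{ij}=\epsilon^{j-i}(TO_\epsilon)_{ji}$. So every limit point of $O_\epsilon$ as $\epsilon\to0$ is lower triangular with nonnegative diagonal, and hence $O_\epsilon\to I$.

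Let $X$ be the data matrix multiplied by $D^{-1}$, and let $a=n^{1/2}D^{-1}\hat\mu$. Then $(I-B)X$ is $O_\epsilon\xi\iota'$ plus standard noise, and the loss is $p^{-1}|(I-B)a-O_\epsilon\xi|^2$.

Give $B$ a proper prior, and integrate the risk over $\xi\in\Omega$. For fixed $X$, the infimum over $a$ of the integrated loss times density is lower semicontinuous at $\epsilon=0$. To see this, pass to a subsequence on which near-minimizers converge or escape to infinity, and apply Fatou's lemma. Applying Fatou's lemma again in $X$ gives

$$p\,\mathcal M_{n,p}(r,k)\ge\mathrm E\inf_a\mathrm E\big[\,|(I-B)a-\xi|^21_\Omega\mid X\big],\qquad X=(I-B)^{-1}Y.\tag{33}$$

*The posterior.* Put $i^*=(i-1)\wedge q$. Take $B_{ij}=t^iB^0_{ij}$ for $j\le i^*$, with independent standard normal $B^0_{ij}$, and set the other entries to zero. Since $\det(I-B)=1$, the posterior is Gaussian and independent across rows. We let $t\to\infty$ with $B^0$ and $Y$ fixed.

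Let $(\tilde B,\tilde\xi)$ be a posterior draw, and put $\tilde Y=(I-\tilde B)X$. Let $P_j$ be the projection onto the span of the first $j$ rows of $Y$, which is also the span of the first $j$ rows of $X$. The row $\tilde Y_i$ ranges over $Y_i+\operatorname{range}(P_{i^*})$.

The smallest singular value of the first $i^*$ rows of $X$ is at least a constant times $t^{-i^*}$. So the linear map from $\tilde Y_i-Y_i$ to $t^{-i}(\tilde B_i-B_i)$ has norm $O(1/t)$. The linear and quadratic terms contributed by the log prior of $\tilde B_i$ therefore vanish in the limit. The limiting posterior is

$$\tilde\xi_i\sim N\big(\sigma_i^2\iota'(I-P_{i^*})Y_i,\ \sigma_i^2\big),\qquad\tilde Y_i=(I-P_{i^*})Y_i+\tilde\xi_iP_{i^*}\iota+N(0,P_{i^*}).$$

Every action can be written uniquely as $a=X\sum_{j\le q}c_jo_j+d$, with $d_i=0$ for $i\le q$. In the limit, its error in coordinate $i\le q$ is

$$\ell_ic_i-\tilde\xi_iu_{i-1}+N\Big(0,\sum_{j<i}c_j^2\Big).$$

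For $i>q$ the error is $d_i-\tilde\xi_iu_q+N(0,|c|^2)$. Summing mean squares and minimizing over $d$ gives $Q(c)$. The posterior risk is quadratic in $(c,d)$, with a strictly convex limit, so its minimum converges to $\min Q$.

*Removing $1_\Omega$.* Every Gaussian vector $g$ satisfies $\mathrm E|g|^4\le3(\mathrm E|g|^2)^2$. By the Cauchy–Schwarz inequality, inserting $1_\Omega$ retains at least the fraction $[1-\{3\mathrm P(\Omega^c\mid X)\}^{1/2}]_+$ of each posterior risk.

As $t\to\infty$, $\mathrm P(\Omega^c\mid X)$ converges to a variable $\omega$ with $\mathrm E\omega=\mathrm P(\Omega^c)$. By (33) and Fatou's lemma,

$$\mathcal M_{n,p}(r,k)\ge\mathrm E\big[p^{-1}\min Q\cdot(1-\sqrt{3\omega})_+\big].$$

Since $\omega\to0$ in probability as $p\to\infty$, the lemma follows. ∎

**Proof of Theorem 2.** The asserted bounds are continuous in $r$. In applying Lemma 3, it therefore suffices to construct priors with $\operatorname{ave}(s)\to r$.

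*Part (a).* Suppose first that $0<b<1$ and $0<b\gamma<1$. With $f,\alpha$ from (7), put $\lambda=\alpha\gamma(1-b)$ and

$$v(x)=1+\frac x{(1-f)(1-x)-\lambda},\qquad s(x)=\frac{f+\lambda v'(x)}{1-f}.\tag{34}$$

At $x=b\gamma$, the denominator in $v$ equals $b(1-b\gamma)/(r+b)>0$. Thus $v$ is smooth and increasing, and $s$ is positive, on a neighborhood of $[0,b\gamma]$. Direct substitution gives

$$(1-x)v(x)=1+\int_0^xs,\qquad v(b\gamma)=\frac{1+r\gamma}{1-b\gamma},\qquad\lambda v(b\gamma)=f\gamma(1-b).\tag{35}$$

In particular $\int_0^{b\gamma}s=r\gamma$. Take $q=k$, with $s_i=s(i/n)$ for $i\le k$ and $s_i=0$ otherwise. Then $\operatorname{ave}(s)\to r$.

Rotate $\iota$ into the first coordinate axis. The first $i$ rows of $Y$ become $(z,N)$, where $z$ has independent $N(0,1+s_j)$ entries and $N$ is an independent standard normal matrix. Now $(1-h_i)^{-1}=1+z'(NN')^{-1}z$, and the quadratic form is distributed as $|z|^2/\chi^2_{n-i}$. By (35),

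$$h_{\lfloor nx\rfloor}\to h(x)=1-1/v(x)$$

in probability. Monotonicity makes the convergence uniform. Also $\ell_i$ differs from a $\chi_{n-i+1}$ variable by at most $|\xi_i|$. So $\ell_i^2/n=1-i/n+o_P(1)$, uniformly in $i\le k$.

Consider the point $c_i^*=f\iota_i$. There $u_i$ and $\sigma_i^2$ have the uniform limits $u=1-f+f/v$ and $\sigma^2=sv/(s+v)$, evaluated at $x=i/n$. Differentiating (35) gives $(1-x)v'=s+v$. Together with (34), this yields

$$(1-x)(f-\sigma^2u)=-\lambda v,\qquad\sigma^2u-\sigma^2(1-x)h'(f-\sigma^2u)=(1-f)s.\tag{36}$$

Put $g_i=\sigma_i^2u_{i-1}-\sigma_i^2\ell_i^2\iota_i^2(f-\sigma_i^2u_{i-1})$. Since $\iota_i^2=h_i-h_{i-1}$, the second identity in (36) shows that

$$n^{-1}\sum_{j<i\le k}g_i=(1-f)\int_{j/n}^{b\gamma}s+o_P(1),$$

uniformly in $j$. Differentiation of (32) gives

$$\tfrac12\partial_jQ(c^*)=\iota_j\Big[\ell_j^2(f-\sigma_j^2u_{j-1})+(p-j)f-\sum_{j<i\le k}g_i\Big].$$

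By (34)–(36), the bracket divided by $n$ converges uniformly to

$$-\lambda v(x)+(\gamma-x)f-f(b\gamma-x)-\lambda[v(b\gamma)-v(x)]=0.$$

Hence $|\nabla Q(c^*)|=o_P(n)$. The Hessian of $Q$ is at least $2(p-k)I$, so $\min Q=Q(c^*)+o_P(n)$.

Finally, expanding (32) gives $Q(c^*)=\sum_{i\le k}g_i+\tfrac12(c^*)'\nabla Q(c^*)$. Therefore $p^{-1}\min Q\to r(1-f)=\nu$, and Lemma 3 gives (11).

Next let $b=0<\gamma$. Repeat the proof of Lemma 3 with $q=1$ and the fixed vector $\xi=(rp)^{1/2}e_1$. The limiting posterior risk is $(\ell_1c_1-\sqrt{rp})^2+(p-1)c_1^2$, where $\ell_1^2/n\to1+r\gamma$. Its minimum, divided by $p$, tends to $r\gamma/(1+\gamma+r\gamma)=\nu(r,0,\gamma)$.

For $\gamma=0$, (11) is Pinsker's bound for known $\Sigma$; see [2, Theorem 1]. The cases $b=1$ and $b\gamma\ge1$ follow from monotonicity of $\mathcal M_{n,p}$ in $k$, on letting a smaller value of $b$ increase to $\min(1,1/\gamma)$.

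*Part (b).* The first two cases follow from (a) and Theorem 1. In the third, the estimator $r\bar x/(1+r)$ has risk at most $r/(1+r)$.

*Part (c).* Take $q=n$, with $s_i=r/b$ for the last $k$ indices and $s_i=0$ otherwise. For large $p$, the first $n$ rows of $Y$ are pure noise and $h_n=1$. With $r_p=rk/(bp)\to r$, (32) becomes

$$Q(c)=\sum_{i\le n}(\ell_i^2+p-i)c_i^2+pr_p\Big(1-\sum_{i\le n}c_i\iota_i\Big)^2.$$

Thus

$$p^{-1}\min Q=r_p\Big/\Big(1+r_p\sum_{i\le n}\frac{p\,\iota_i^2}{\ell_i^2+p-i}\Big).$$

The vector $(\iota_i)$ is uniform on the unit sphere, and $\ell_i^2\sim\chi^2_{n-i+1}$. So the last sum tends in probability to $\gamma\int_0^1(1+\gamma-2x)^{-1}dx$. Lemma 3 gives (12). ∎

The last two proofs use standard bounds for $W=A^{-1}\hat\Sigma A^{-1}$. If $n\ge20p$ and $p\to\infty$, then for each fixed $j$,

$$\mathrm E\|W-I\|^j=O((p/n)^{j/2}),\qquad\mathrm E\|W^{-1}\|^j=O(1),\qquad\mathrm P(\|W^{-1}\|\le2)\to1.\tag{37}$$

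**Proof of Theorem 3.** We average finitely many of the estimators in Theorem 1 with exponential weights, in the spirit of Leung and Barron [9].

For $0\le k\le p$, put $E_k=p^{-1}\sum_{i>k}\xi_i^2$. Let $\hat F$ be as in Lemma 2, with $\Pi$ of rank $k$, and define

$$\hat E_k=p^{-1}[n\bar x'\hat F\bar x-(p-k)]_+.$$

Condition on $\bar x$ and apply Lemma 2(b). This shows that $\hat E_k-E_k\to0$ in probability, uniformly over $\Sigma$ and bounded $\operatorname{ave}(\xi^2)$, when $n\ge20p$.

Enumerate the rational points $(r_j,b_j)$ of $(0,\infty)\times(0,1]$, and put $k_j=\lceil b_jp\rceil$. Fix $N$, and retain those $j\le N$ for which $p/n\le\gamma_0(r_j,b_j)$. If none is retained, use $\bar x$. For retained $j$, let $\hat\mu_j$ be the estimator of Theorem 1(a) for $(r_j,k_j)$, and put

$$\beta_j=\nu(r_j,b_j,p/n)^{1/2}+3\big[E_{k_j}^{1/2}+(E_0^{1/2}-r_j^{1/2})_+\big].$$

By (22) and $\|M_0-I\|\le2$, the root risk of $\hat\mu_j$ is eventually Lipschitz in $\xi$ with constant $3p^{-1/2}$. The bracket in $\beta_j$ bounds $p^{-1/2}$ times the distance from $\xi$ to the ball defining $\Theta(r_j,k_j)$. By Theorem 1, the root risk is therefore at most $\beta_j+o(1)$.

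Obtain $\hat\beta_j$ by substituting $\hat E_k$ for $E_k$. Average the $\hat\mu_j$ with weights proportional to $\exp(-N\hat\beta_j)$, and call the result $\tilde\mu$. Let $\hat\mu^{(N)}=\tilde\mu$ if $(n/p)\tilde\mu'\hat\Sigma^{-1}\tilde\mu\le8N$, and let $\hat\mu^{(N)}=0$ otherwise.

Suppose $\operatorname{ave}(\xi^2)\le N$. On $\{\|W^{-1}\|\le2\}$, a discarded $\tilde\mu$ has $(n/p)\tilde\mu'\Sigma^{-1}\tilde\mu>4N$, so replacing it by zero does not increase the loss. The loss of $\hat\mu^{(N)}$ is always at most $16N\|W\|+2N$, and is thus uniformly integrable.

Let $\lambda_j$ be the weights computed from the true $\beta_j$. Consistency of $\hat\beta_j$ and the triangle inequality give

$$L_{n,p}(\hat\mu^{(N)},\mu,\Sigma)^{1/2}\le\sum_j\lambda_jL_{n,p}(\hat\mu_j,\mu,\Sigma)^{1/2}+o_P(1).$$

Since the entropy of the weights is at most $\log N$, we have $\sum_j\lambda_j\beta_j\le\min_j\beta_j+(\log N)/N$. Uniform integrability and Minkowski's inequality now yield

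$$R_{n,p}(\hat\mu^{(N)},\mu,\Sigma)^{1/2}\le\min_j\beta_j+(1+\log N)/N\tag{38}$$

for all $p\ge p_N$. The threshold $p_N$ can be chosen uniformly over $n\ge20p$, $\Sigma$ and $\operatorname{ave}(\xi^2)\le N$. Otherwise we would obtain a contradiction along a subsequence on which $p/n$ converges and the retained set is constant.

Take $p_N$ strictly increasing, and let $\hat\mu_A=\hat\mu^{(N)}$ for $p_N\le p<p_{N+1}$. Given $\gamma<\gamma_0(r,b)$, choose $(r_j,b_j)$ arbitrarily near $(r,b)$, with $r_j>r$ and with $b_j>b$ or $b_j=1$. Eventually this $j$ is retained, and the bracket in $\beta_j$ vanishes on $\Theta(r,k)$. By (38) and continuity of $\nu$, the upper limit of the maximum risk is at most $\nu(r,b,\gamma)$. Theorem 2(a) supplies the reverse inequality. ∎

**Proof of Theorem 4.** *Part (a).* Take $U=I$. Put $z=n^{1/2}A^{-1}\bar x$ and $K=A^{-1}\hat\Sigma^{1/2}$. Then $\hat z=K^{-1}z$ and $KK'=W$.

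Work temporarily in an eigenbasis of $\Sigma$, and put $Z=W-I$. If $\|Z\|\le1/2$, then (20) with $\eta=0$ gives $|(K-I)e_j|\le2\|Z\|$. Otherwise $|(K-I)e_j|\le1+\|W\|^{1/2}\le5\|Z\|$. In both cases $|(K^{-1}-I)e_j|\le5\|W^{-1}\|^{1/2}\|Z\|$.

Conjugating $W$ by a diagonal sign matrix preserves its law and conjugates $K$ by the same matrix. Therefore

$$\mathrm E(K-I)'(K-I)\qquad\text{and}\qquad\mathrm E(1+\|W\|)(K^{-1}-I)'(K^{-1}-I)$$

are diagonal. By (37), it follows for every fixed $v$ that

$$\mathrm E|(K-I)v|^2+\mathrm E(1+\|W\|)|(K^{-1}-I)v|^2\le C(p/n)|v|^2.\tag{39}$$

Return to the original coordinates. Since $z$ and $K$ are independent, (39) gives $p^{-1}\mathrm E(1+\|K\|^2)|\hat z-z|^2\to0$.

Let $z^{(j)}$ keep the first $j$ coordinates of $z$ and set the others to zero. For $f\in\mathcal F_M$, the vector $fz$ is a convex combination of $z^{(0)},\dots,z^{(p)}$. Given $\epsilon\in(0,1)$, group the indices $j$ by the integer part of $|z^{(j)}|^2/(\epsilon|z|^2)$. There are at most $1+1/\epsilon$ groups, each of squared diameter at most $\epsilon|z|^2$. Apply (39) to one member of each group, and the operator norm to the remainders. This gives

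$$\mathrm E\Big[\sup_{f\in\mathcal F_M}|(K-I)(fz)|^2\Bigm|z\Big]\le C\Big(\frac p{n\epsilon}+\epsilon\Big)|z|^2.$$

Take $\epsilon=(p/n)^{1/2}$. Uniformly in $\Sigma$ and $\operatorname{ave}(\xi^2)\le r$, we obtain

$$p^{-1}\mathrm E|\hat z-z|^2\to0,\qquad p^{-1}\mathrm E\sup_{f\in\mathcal F_M}|K(f\hat z)-fz|^2\to0.\tag{40}$$

For known covariance, Lemmas 6.3 and 6.4 of [3] imply that

$$\mathrm E\sup_{f\in\mathcal F_M}|\rho(f,z^2-1)-\rho(f,\xi^2)|\to0,\qquad\mathrm E\sup_{f\in\mathcal F_M}\big|p^{-1}|fz-\xi|^2-\rho(f,\xi^2)\big|\to0,$$

uniformly over $\operatorname{ave}(\xi^2)\le r$; see displays (43) and (46) of [2]. By (40) and the Cauchy–Schwarz inequality, the same limits hold for $\hat\rho(f)$ and for the actual loss $p^{-1}|K(f\hat z)-\xi|^2$. Since $\hat f_M$ minimizes $\hat\rho$, (14) follows.

Choosing $f_i=r/(r+k/p)$ for $i\le k$, and $f_i=0$ otherwise, shows that

$$\tau_M(\xi^2)\le\frac{rk/p}{r+k/p}\qquad\text{on }\Theta(r,k).\tag{41}$$

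Together with (14) and Theorem 2(a), this gives the limit of the maximum risk.

*Part (b).* Along a subsequence, $p/n\ge\gamma$ for some $\gamma\in(0,1)$. The data are equivalent to one $N_p(AU\xi,\Sigma)$ vector and $n-1$ independent $N_p(0,\Sigma)$ vectors. In this form, neither the loss nor the constraint on $\xi$ involves $n$. So $\mathcal M_{n,p}(r,k)$ is nonincreasing in $n$.

Take $k=\lceil p/2\rceil$ and increase $n$ to $\lceil p/\gamma\rceil$. By Theorem 2(a) and (41), the left side of (15) is at least $\nu(r,\tfrac12,\gamma)-\nu(r,\tfrac12,0)$, which is positive. ∎
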